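# Exact Half-Turns in Reflected Proximal Sampling: Quantum Acceleration Needs a Coherent Warm Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected proximal dynamics samples $\pi\propto e^{-V}$ on $\mathbb R^d$ by alternating a reflection with a conditional half-turn. The half-turn imitates a sign reversal that no Markov kernel can perform. Under a Poincaré inequality with gap $m$ and $\|\nabla^2V\|\le\beta$, the error of this imitation costs the entire square-root acceleration in $\kappa=\beta/m$. A quantum computer can perform the sign reversal, and we ask whether this restores the acceleration.

The answer depends on how the warm start $\nu$ is supplied. From copies of the state $|\sqrt\nu\rangle$, $\widetilde O(\sqrt\kappa\,d^{1/4})$ queries suffice, and the exponent of $\kappa$ is optimal. From samples of $\nu$, every quantum algorithm needs $\widetilde\Omega(\kappa)$ queries, even under a log-Sobolev inequality in dimension $O(\log\kappa)$. This matches the classical upper bound up to logarithms. Producing a coherent warm start from samples can take $e^{\Omega(d)}$ queries. The proof also rules out a general black-box quantum speedup for the mixing of random walks.

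## 1 Introduction

Our subject is sampling from $\pi\propto e^{-V}$ when $\|\nabla^2V\|\le\beta$ and $\pi$ has Poincaré gap $m$. Put $\kappa=\beta/m$. The cost of diffusive methods, such as the proximal sampler [1, 2], is linear in $\kappa$. For strongly convex $V$, the proximal bouncy particle sampler [3] and the reflected proximal dynamics of Yuan, Guo and Chen [4] reduce this to $\sqrt\kappa$. The latter work also allows $\nabla^2V\succeq-KI$ and proves the warm-start bound

$$\widetilde O\big(\sqrt\kappa\,\sqrt{1+K/m}\;d^{1/4}\big).\tag{1}$$

At $K=\beta$, no acceleration remains.

The proof of (1) shows where the loss occurs. Let $\mathsf P$ be conditional expectation given the auxiliary variable. The half-turn is analyzed as an approximation to $2\mathsf P-I$, which negates every conditionally centered observable. The factor $\sqrt{1+K/m}$ comes only from the error of that approximation. Some error is unavoidable for a Markov kernel, because $2\mathsf P-I$ does not preserve positivity. The operator is unitary, however. This suggests a question:

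*If the half-turn is performed exactly, on a quantum computer, does the penalty for negative curvature disappear?*

It does for a coherent warm start. For an ordinary warm start it does not, whatever quantum algorithm is used. Our **contributions** are as follows.

- With an exact half-turn, $\widetilde O(\sqrt\kappa\,d^{1/4})$ queries suffice from a coherent warm start, for every $K\le\beta$ (Sec. 3). The best quantum bound we know under a Poincaré inequality grows as $\sqrt d$ [5].
- Our main result is that $\widetilde\Omega(\kappa)$ quantum queries are necessary from warm *samples* (Sec. 4). A linear lower bound was known for classical algorithms [6]. The usual quantum hybrid argument gives only $\sqrt\kappa$.
- We exhibit random walks with spectral gap $\gamma$ on $\operatorname{poly}(1/\gamma)$ vertices whose stationary law takes $\Omega(1/\gamma)$ quantum queries to sample (Sec. 4.2). In the black-box model, this answers negatively the question of a general $\gamma^{-1/2}$ quantum mixing algorithm [7].
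- A coherent warm start can require $e^{\Omega(d)}$ queries on targets that are classically sampled in $\operatorname{poly}(d)$ queries (Sec. 5).

App. A compares these results with earlier work and credits the tools used.

## 2 Preliminaries

**Notations.** The letters $c,C$ denote positive universal constants, and $\widetilde O,\widetilde\Omega$ hide logarithmic factors. We write $D_2$ for the order-two Rényi divergence, $\gamma_d=\mathcal N(0,I_d)$, and $\varphi_\eta$ for the density of $\mathcal N(0,\eta I_d)$. A probability density $\nu$ defines a unit vector $|\sqrt\nu\rangle\in L^2(\mathbb R^d)$. Measuring its position gives a sample of $\nu$.

**Assumption 1 (Poincaré inequality and smoothness).** The potential $V$ is $C^2$, $\|\nabla^2V\|\le\beta$, and $\operatorname{Var}_\pi h\le m^{-1}\mathbb E_\pi\|\nabla h\|^2$ for all smooth $h$.

This implies $m\le\beta$ and $\mathbb E_\pi\|\nabla V\|^2\le\beta d$ [4, App. E]. Our hard instances satisfy the stronger log-Sobolev inequality LSI$(m)$, namely $\operatorname{Ent}_\pi(h^2)\le2m^{-1}\mathbb E_\pi\|\nabla h\|^2$.

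**Query conventions.** Arithmetic is exact and only queries are counted. Operations independent of $V$ are free. An operation of *cost $t$* is a controlled unitary $\psi(a)\mapsto G_a\psi(a)$. Here $G_a$ is chosen measurably by a deterministic procedure that reads the control value $a$ and evaluates $(V,\nabla V)$ at most $t$ times.

The usual binary quantum oracle, at any precision, has cost one. Conversely, in finite precision a cost-$t$ operation takes $2t$ calls to that oracle, by computing and uncomputing. Budgets are worst-case. Our lower bounds remain valid if a query returns every derivative of $V$.

### 2.1 Reflected Proximal Dynamics

Let $\Pi_\eta(x,y)=\pi(x)\varphi_\eta(y-x)$, and let $q_y$ be the law of $X$ given $Y=y$. On $L^2(\Pi_\eta)$ define

$$\mathsf Ph=\mathbb E[h\mid Y],\qquad(\mathsf Uh)(x,y)=h(x,2x-y),\qquad\mathsf T=\mathsf{PUP}.$$

We use one estimate from [4].

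**Lemma 1 (Reflection gap; [4, App. E]).** Under Assumption 1, if $\beta\eta$ is below a universal constant, then $\|\mathsf Th\|^2\le(1-m\eta)\|h\|^2$ for every centered $h$.

The bound there has $g^2=a/(a+b(1+a))$ in place of $m\eta$, where $a=m\eta$ and $b=(1+K\eta)^2/(4(1-K\eta))$. One has $g^2\ge a$ when $\beta\eta\le1/4$.

## 3 The Exact Half-Turn

### 3.1 The Ideal Update

Multiplication by $\sqrt{\Pi_\eta}$ identifies $L^2(\Pi_\eta)$ with $L^2(\mathbb R^{2d})$. Then $\mathsf U$ is a change of variables, which costs nothing. For each $y$, the operator $\mathsf P$ projects onto $|\sqrt{q_y}\rangle$. One iteration with an exact half-turn is

$$\mathsf W=\mathsf U(2\mathsf P-I).$$

Let $(\mathsf A\psi)(x,y)=\psi(x)\sqrt{\varphi_\eta(y-x)}$ be the Gaussian augmentation.

> **Algorithm 1: Ideal coherent reflected proximal dynamics**
>
> **Require:** a state $\psi$ and integers $n_0,L$.
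> 1. Form $\mathsf A\psi$.
> 2. Repeat $L$ times: prepare a counter in uniform superposition over $0\le j<n_0$; apply $\mathsf W^j$; test whether the counter is still in that superposition, and reject if not.
> 3. Test whether the state lies in the range of $\mathsf A$. If so, undo $\mathsf A$ and accept.

On acceptance, the algorithm has applied $\mathsf A^*\big(n_0^{-1}\sum_{j<n_0}\mathsf W^j\big)^L\mathsf A$.

### 3.2 Why Does the Curvature Penalty Disappear?

The operator $\mathsf W$ is the Szegedy walk [8] of $\mathsf T$. It turns a spectral value $t$ of $\mathsf T$ into a rotation by $\arccos t$. By Lemma 1, these angles are at least $\sqrt{m\eta}$ on centered functions, whatever the sign of the curvature. Averaging over $O(1/\sqrt{m\eta})$ iterations therefore damps everything except the stationary vector.

### 3.3 Convergence and Oracle Complexity

For $\eta=\widetilde\Theta(1/(\beta\sqrt d))$, the law $q_y$ is close to a Gaussian centered near its mode. Amplitude amplification then implements $2\mathsf P-I$ at polylogarithmic cost.

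**Theorem 1 (Coherent warm start).** Under Assumption 1, let $0<\varepsilon\le1/2$. There is a measurement of cost

$$O\big(\sqrt\kappa\,d^{1/4}\log^4(2d\kappa/\varepsilon)\big)$$

whose accepting operator $\mathsf M$ satisfies $\big\|\mathsf M-|\sqrt\pi\rangle\langle\sqrt\pi|\big\|\le\varepsilon$.

Consequently, if $D_2(\nu\Vert\pi)=O(1)$, then $O(\log(1/\varepsilon))$ copies of $|\sqrt\nu\rangle$ and $\widetilde O(\sqrt\kappa\,d^{1/4})$ queries produce $|\sqrt\pi\rangle$ within trace distance $\varepsilon$.

The proof is in App. B. Measuring the output gives a sample within total variation $\varepsilon$ of $\pi$.

## 4 No Acceleration from Warm Samples

We first prove a lower bound for graphs and then transfer it to smooth potentials.

### 4.1 A Two-Layer Graph

Let $p$ be a large prime, $k=\lceil96\log p\rceil$, $M=p^3$ and $\delta\in[0,1]$. Let $\Lambda$ be the set of lines in $\mathbb F_p^2$ with slope in $\{1,\dots,k\}$. Write $\lambda_i(u)$ for the line of slope $i$ through $u$. For $y\in\mathbb F_p$, let $\sigma_{\lambda,y}$ be the involution of the line $\lambda$ that sends the point with abscissa $s$ to the point with abscissa $y-s$.

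Draw three tables, with all entries independent:

- uniform *mirrors* $f:\Lambda\to\mathbb F_p$;
- uniform *tags* $\tau:\mathbb F_p^2\times\{0,1\}\to[M]$;
- Bernoulli$(\delta)$ *switches* $\omega:\Lambda\to\{0,1\}$.

The vertices are the pairs $v=(u,b)\in\mathbb F_p^2\times\{0,1\}$, and $b$ is the *layer*. The $i$th neighbor of $v$ is

$$v^i=\big(\sigma_{\lambda,f(\lambda)}u,\ b\oplus\omega(\lambda)\big),\qquad\lambda=\lambda_i(u).$$

Each map $v\mapsto v^i$ is an involution, so the graph is undirected and $k$-regular, with loops allowed.

The *name* of $(u,b)$ is $(u,\tau(u,b))$, an element of $\mathcal S=\mathbb F_p^2\times[M]$. Given $(u,t,i)$, the graph oracle checks whether $(u,t)$ names exactly one vertex $v$. If so, it returns the name of $v^i$. Otherwise it returns the zero string, which encodes no name. Answers are added bitwise to an answer register.

Put $\mathcal E(h)=\mathbb E_{v,i}(h(v)-h(v^i))^2$ with $v,i$ uniform. Call the tables *regular* if all names are distinct, the fraction of switched lines lies in $[\delta/2,2\delta]$, and $\operatorname{Var}h\le10\,\mathcal E(h)/\delta$ for every $h$.

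**Lemma 2 (Spectral gap).** If $1/p\le\delta\le1/100$ and $p$ is large, the tables are regular with probability at least $0.99$.

### 4.2 Why Does Amplitude Amplification Fail?

A sampler started in layer 0 must reach layer 1. An algorithm that knows all layer-0 names can recognize a switched edge, and Grover search finds one in $\delta^{-1/2}$ queries.

An algorithm that knows only a few names explores a forest. On a forest, crossing a switched edge is equivalent to exchanging the two tags at every point beyond that edge. This relabeling is invisible, so there is nothing to amplify. The next theorem makes this argument valid for queries in superposition.

**Theorem 2 (Graph lower bounds).** Consider a quantum algorithm with at most $n$ graph queries. Let $s$ be the probability, over the tables and the algorithm, that its output $(u,t)$ satisfies $t=\tau(u,1)$.

(i) Suppose the input consists of the names of $(o_1,0),\dots,(o_r,0)$, where $r\ge1$ and the points $o_j$ are independent of the tables. Then

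$$\sqrt s\le2\sqrt{n\delta}+C(n+r)^2/\sqrt p.$$

(ii) With the same input, the output state $\varrho$ satisfies $\mathbb E\langle\Xi|\varrho|\Xi\rangle\le C(n+r)^4/p$, where $|\Xi\rangle=p^{-1}\sum_u|u,\tau(u,0)\rangle$.

(iii) If the input is the whole table $\tau(\cdot,0)$, then $\sqrt s\le(2n+1)\sqrt{\delta+1/M}$. For a classical algorithm with this input, $s\le(n+1)(\delta+1/M)$.

The essential point is that (i) has $\sqrt{n\delta}$ where (iii) has $n\sqrt\delta$. The proofs are in App. C.

**Corollary 1 (No black-box speedup of mixing).** For every small $\gamma$, there is a family of graphs with $\operatorname{poly}(1/\gamma)$ vertices, names of $O(\log(1/\gamma))$ bits, and lazy-walk spectral gap at least $\gamma$, with the following property. Given one vertex, sampling the stationary law within total variation $1/4$ requires $\Omega(1/\gamma)$ quantum neighbor queries.

*Proof.* Take $\delta=40\gamma$, a prime $p\asymp\delta^{-5}$, and all regular tables. A correct sampler has $s\ge0.99/4$. If $n\le1/\delta$, the last term in Theorem 2(i) is $O(\sqrt\delta)$, so $n\delta\ge c$. ∎

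### 4.3 From the Graph to a Smooth Potential

We place a Gaussian well at a codeword for each vertex name and join neighboring wells by chains of Gaussians. A funnel of increasingly wide Gaussians drains the rest of space into the vertex $o=((0,0),0)$. The funnel gives a global functional inequality without revealing the other wells.

**Proposition 1 (Embedding).** There is a universal $C_0$ such that the following holds in the setting of Lemma 2 whenever $d\ge C_0\log p$. Each regular choice of tables determines $V\in C^\infty(\mathbb R^d)$ and a density $\nu$ such that:

(a) $\|\nabla^2V\|\le Cd^2$, and $\pi$ satisfies LSI$(c\delta/d^5)$.

(b) Given the name of $o$, at most $100k$ graph queries determine $V$ in a neighborhood of any point.

(c) A fixed map $\mathbb R^d\to\mathcal S$ sends $X\sim\pi$ to a layer-1 name with probability at least $0.45$.

(d) $\nu\le5\pi$ and $\nu=p^{-2}\sum_u\phi_{(u,\tau(u,0))}$, where $(\phi_a)_{a\in\mathcal S}$ is a fixed family of densities with disjoint supports.

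### 4.4 Oracle Complexity

**Theorem 3 (Sampling lower bounds).** Let $\kappa\ge C$ and $d\ge C\log\kappa$. Suppose an algorithm samples $\pi$ within total variation $1/4$ for every pair $(V,\nu)$ such that $V\in C^\infty(\mathbb R^d)$, $\|\nabla^2V\|\le\beta$, $\pi$ satisfies LSI$(\beta/\kappa)$, and $\nu\le5\pi$.

(i) If it is quantum and receives up to $\kappa^{10}$ independent samples of $\nu$, it makes at least $c\kappa/\log^8\kappa$ queries.

(ii) If it is quantum and receives the density of $\nu$, it makes at least $c\sqrt\kappa/\log^5\kappa$ queries.

(iii) If it is classical and receives the density of $\nu$, it makes at least $c\kappa/\log^8\kappa$ queries.

The proofs of Proposition 1 and Theorem 3 are in App. D. An algorithm that knows the density of $\nu$ can prepare $|\sqrt\nu\rangle$ without queries. Hence (1) and Theorems 1 and 3 determine the complexity when $C\log\kappa\le d\le\operatorname{polylog}\kappa$:

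| | Samples of $\nu$ | Density of $\nu$ |
|---|---|---|
| Classical | $\widetilde\Theta(\kappa)$ | $\widetilde\Theta(\kappa)$ |
| Quantum | $\widetilde\Theta(\kappa)$ | $\widetilde\Theta(\sqrt\kappa)$ |

For the class $-KI\preceq\nabla^2V\preceq\beta I$ with $K\le\beta$, part (i) applied with smoothness $K$ gives $\widetilde\Omega(K/m)$.

## 5 The Coherent Warm Start Cannot Be Removed

For strongly log-concave targets, [4] removes the supplied warm start at polynomial cost, and quantum annealing does the same for coherent states [9]. Under a log-Sobolev inequality alone, no polynomial-cost coherent warm-up exists.

**Theorem 4 (Cost of a coherent warm start).** Let $d$ be large, and consider the pairs $(V,\nu)$ of Theorem 3 with $\kappa=Cd^7$. Suppose a quantum algorithm uses at most $e^{cd}$ samples of $\nu$ and at most $e^{cd}$ queries. Then, for some pair, its output state satisfies

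$$\langle\sqrt\pi|\varrho|\sqrt\pi\rangle\le e^{-cd}.$$

By (1), these targets can be sampled classically in $\operatorname{poly}(d)$ queries. The proof, in App. D.3, combines Theorems 1 and 2(ii).

## 6 Conclusion

An exact half-turn removes the negative-curvature penalty from reflected proximal dynamics, provided the warm start is coherent. From warm samples, the linear dependence on $\kappa$ in (1) at $K=\beta$ is optimal up to logarithms even for quantum algorithms.

Two questions remain. We do not know whether the factor $d^{1/4}$ in Theorem 1 is necessary. For $m\ll K\ll\beta$, our quantum lower bound $K/m$ also falls short of the factor $\sqrt{\beta K}/m$ in (1).

## A Related Work and Detailed Comparison

**Quantum samplers.** Childs et al. [9] obtain $\widetilde O(\sqrt\kappa\,d^{1/4})$ from a coherent warm start for strongly log-concave targets. Leng et al. [5] treat non-log-concave targets, also from a coherent warm start, at a cost scaling as $\sqrt{d/m}$. Theorem 1 gives the former rate under Assumption 1. Its proof combines Lemma 1 with known tools: Szegedy walks [8], quantum rejection sampling [11], fixed-point amplification [12], and the two-sample comparison of Fan, Yuan and Chen [10].

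**Classical complexity.** Following [13], classical samplers with subpolynomial dependence on $d$ are known under functional inequalities [14, 15]. Theorem 1 improves on their cost only when $\kappa$ exceeds roughly $\sqrt d$. Zhou and Suzuki [6] prove a classical $\Omega(\kappa)$ lower bound from a warm start under LSI. This is the closest predecessor of Theorem 3(i), which covers all quantum algorithms at the price of logarithmic factors. Olivucci et al. [16] separate quantum from classical Gibbs sampling in terms of barrier amplitude rather than spectral gap.

**Mixing and state generation.** Richter [7] asked whether quantum walks can reduce mixing to $O(\gamma^{-1/2}\log(1/\pi_{\min}))$ steps. The obstructions we know of concern producing the coherent state. They include its link to statistical zero knowledge [17], index erasure [18], and the hardness of expansion testing [19]. Theorems 2(ii) and 4 are in that tradition. Such arguments say nothing about an algorithm that outputs one classical sample, which is the case addressed by Corollary 1 and Theorem 3(i).

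**Techniques.** Random vertex names come from the welded-tree problem [20], and our graph is a two-lift [21]. The mirrors imitate Feistel rounds, so that a random function defines undirected edges. We use Zhandry's compressed oracle [22], a commutator estimate of the kind in [23], the hybrid argument [24], and a standard mixture decomposition [25]. The new step is the operator $\mathsf J_\omega$ of App. C.3, which absorbs the switches into a relabeling controlled by the recorded forest.

## B Proofs for the Exact Half-Turn

We first implement the conditional reflection and then analyze the averaging. Set

$$L=\lceil C\log(2d\kappa/\varepsilon)\rceil,\qquad\theta=\beta\eta=\frac1{16(\sqrt{dL}+L)},\qquad n_0=\Big\lceil\frac6{\sqrt{m\eta}}\Big\rceil.$$

Let $G=\{y:\sqrt\eta\|\nabla V(y)\|\le e^L\sqrt d\}$ and $\mathsf P'=1_G(y)\mathsf P$. Since $\eta\,\mathbb E\|\nabla V(Y)\|^2\le2\theta d+2\theta^2d\le d$, Markov's inequality gives

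$$\Pi_\eta(Y\notin G)\le e^{-2L}.\tag{2}$$

### B.1 The Conditional Reflection

**Lemma 3 (Implementable half-turn).** There are a unitary $\widetilde{\mathsf R}$ of cost $O(L^2)$ and a fixed ancilla state $\alpha$ such that, for all $\psi$,

$$\big\|\widetilde{\mathsf R}(\psi\otimes\alpha)-((2\mathsf P'-I)\psi)\otimes\alpha\big\|\le Ce^{-L}\|\psi\|.$$

*Proof.* All operations are controlled on $y$. For $y\notin G$, apply $-I$. Now fix $y\in G$.

*Centering.* Let $V_y(w)=V(y+\sqrt\eta w)$, whose gradient is $\theta$-Lipschitz. Iterate $w\leftarrow-\nabla V_y(w)$ from $0$. Each step multiplies $\|w+\nabla V_y(w)\|$ by at most $\theta$. After $L+1$ steps we have a point $\hat w$ with $\|\hat w+\nabla V_y(\hat w)\|\le\theta\sqrt d$.

In the coordinate $z=(x-y)/\sqrt\eta-\hat w$, we have $q_y\propto e^{-\Phi}\gamma_d$, where

$$\Phi(z)=V_y(\hat w+z)+\langle\hat w,z\rangle,\qquad\|\nabla\Phi(z)\|\le\theta(\|z\|+\sqrt d).$$

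Put $Z=\Phi-\mathbb E_{\gamma_d}\Phi$. The Maurey–Pisier inequality gives $\mathbb E_{\gamma_d}e^{tZ}\le\mathbb E_{\gamma_d}e^{2t^2\|\nabla\Phi\|^2}$. This is at most $e^{12t^2\theta^2d}$ when $|t|\theta\le1/4$. At $t=\pm4L$ it is at most $e^L$. Since also $\mathbb E_{\gamma_d}e^{-Z}\ge1$,

$$\gamma_d(|Z|>1)\le2e^{-3L},\qquad q_y(Z<-1)\le e^{1-3L}.\tag{3}$$

*Rejection.* Take $\alpha=|\sqrt{\gamma_d}\rangle|1\rangle$, consisting of a reference register $z'$ and a flag. Fix $z'$ with $|Z(z')|\le1$, and set

$$a(z)=\min\{1,e^{\Phi(z')-\Phi(z)-2}\}.$$

Then $\int a\,d\gamma_d\ge e^{-4}/2$, and the cap is active only where $Z<-1$. By (3), the law $\tilde q\propto a\gamma_d$ is within total variation $e^{1-3L}$ of $q_y$. Hence $\|\sqrt{\tilde q}-\sqrt{q_y}\|\le Ce^{-L}$.

Rotating the flag from $|0\rangle$ to $\sqrt{1-a}\,|0\rangle+\sqrt a\,|1\rangle$ costs $O(L)$ queries. Applied to $\chi=|\sqrt{\gamma_d}\rangle|0\rangle$, it produces $|\sqrt{\tilde q}\rangle|1\rangle$ with amplitude at least a constant.

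*Amplification.* Given a lower bound $a_0$ on a success amplitude, fixed-point amplification [12] reaches fidelity $1-\xi^2$ with the successful state in $O(a_0^{-1}\log(2/\xi))$ rounds. Its phases depend only on $a_0$ and $\xi$. With $\xi=e^{-L}$, we obtain a unitary $B$ of cost $O(L^2)$. The operator $B(2|\chi\rangle\langle\chi|-I)B^*$ is within $Ce^{-L}$ in operator norm of the reflection about $|\sqrt{q_y}\rangle|1\rangle$.

The latter reflection does not depend on $z'$. By (3), the remaining values of $z'$ carry amplitude at most $\sqrt2e^{-3L/2}$. Undoing the change of coordinates completes the construction. ∎

### B.2 Proof of Theorem 1

Use $\mathsf W'=\mathsf U(2\mathsf P'-I)$ in Algorithm 1, and put $\mathsf F=(n_0^{-1}\sum_{j<n_0}\mathsf W'^j)^L$. Let $\Omega=\sqrt{\Pi_\eta}$, $\mathsf E=(I+\mathsf U)/2$ and $\lambda=1-m\eta/2$. The isometry $\mathsf A$ maps into the range of $\mathsf E$, and $\mathsf A\sqrt\pi=\Omega$.

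If $h=\mathsf Eh$ and $h\perp\Omega$, then Lemma 1 gives

$$\|\mathsf Ph\|^2=\langle h,\mathsf{EP}h\rangle,\qquad\|\mathsf{EP}h\|^2=\tfrac12\langle\mathsf Ph,(I+\mathsf T)\mathsf Ph\rangle\le\tfrac{1+\lambda}2\|\mathsf Ph\|^2.$$

Therefore $\|\mathsf P'h\|^2\le\|\mathsf Ph\|^2\le\frac{1+\lambda}2\|h\|^2$.

The operator $(\mathsf W'+\mathsf W'^*)/2$ commutes with $\mathsf E$. On the range of $\mathsf E$ it equals $\mathsf B=2\mathsf{EP'E}-I$. We have just shown that its quadratic form is at most $\lambda$ on unit vectors orthogonal to $\Omega$. Its spectral subspace for $(\lambda,1]$ thus has dimension at most one.

By (2), $\langle\Omega,\mathsf B\Omega\rangle\ge1-2e^{-2L}$. That subspace is therefore spanned by a unit vector $\Omega'$ with $\|\Omega'-\Omega\|\le Cn_0e^{-L}$.

If $h=\mathsf Eh$ and $h\perp\Omega'$, its spectral measure for $\mathsf W'$ is supported on points $\zeta$ with $|1-\zeta|^2\ge m\eta$. At those points $|n_0^{-1}\sum_{j<n_0}\zeta^j|\le1/3$, so $\|\mathsf Fh\|\le e^{-L}\|h\|$. Also $\|\mathsf W'\Omega-\Omega\|\le2e^{-L}$ by (2). Together,

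$$\big\|\mathsf A^*\mathsf F\mathsf A-|\sqrt\pi\rangle\langle\sqrt\pi|\big\|\le Cn_0Le^{-L}.$$

Replace each reflection by $\widetilde{\mathsf R}$, and test at the end that the ancilla is $\alpha$. This adds error $Cn_0Le^{-L}$. The total error is at most $\varepsilon$, and the cost is $O(n_0L^3)=O(\sqrt\kappa\,d^{1/4}L^4)$.

Finally, $D_2(\nu\Vert\pi)\le\Delta$ implies $\langle\sqrt\pi|\sqrt\nu\rangle\ge e^{-\Delta/2}$, by monotonicity of Rényi divergences. Run the measurement with accuracy $\varepsilon e^{-\Delta/2}/8$. It accepts $|\sqrt\nu\rangle$ with probability at least $e^{-\Delta}/4$, and the accepted state is within $\varepsilon/4$ of $|\sqrt\pi\rangle$. Repeat on $\lceil4e^\Delta\log(2/\varepsilon)\rceil$ copies. ∎

## C Proofs for the Two-Layer Graph

### C.1 Proof of Lemma 2

Two names coincide with probability at most $p^2/M=1/p$. By Chebyshev's inequality, the condition on the number of switches fails with probability at most $4/(\delta kp)\le4/k$.

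Let $S_i$ be the permutation matrix on $\mathbb F_p^2$ that applies the mirrors of the unswitched lines of slope $i$ and fixes all other points. The matrices $X_i=I-S_i$ are independent and satisfy $0\preceq X_i\preceq2I$. Moreover $\mathbb EX_i=(1-\delta)(I-P_i)$, where $P_i$ averages along lines of slope $i$.

Lines of different slopes meet exactly once, so the $P_i$ have mutually orthogonal ranges on centered functions. On that space, $\sum_i\mathbb EX_i\succeq(k/2)I$.

For independent $0\preceq X_i\preceq2I$ in dimension $N$ with $\sum_i\mathbb EX_i\succeq\mu I$, the matrix Chernoff bound [26] gives $\Pr\{\lambda_{\min}(\sum_iX_i)\le\mu/2\}\le Ne^{-\mu/16}$. Hence $\sum_iX_i\succeq(k/4)I$ on centered functions, except with probability $p^2e^{-k/32}\le1/p$.

Write $h_b=h(\cdot,b)$, with mean $\bar h_b$. On the preceding event,

$$\operatorname{Var}h_0+\operatorname{Var}h_1\le4\mathcal E(h).$$

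For an edge from $(u,0)$ to $(u',1)$,

$$(\bar h_0-\bar h_1)^2\le3\big[(h_0(u)-\bar h_0)^2+(h_0(u)-h_1(u'))^2+(h_1(u')-\bar h_1)^2\big].$$

Sum over these edges and divide by $kp^2$ to get $\frac\delta2(\bar h_0-\bar h_1)^2\le18\mathcal E(h)$. Thus $\operatorname{Var}h\le(2+9/\delta)\mathcal E(h)\le10\mathcal E(h)/\delta$. ∎

### C.2 Proof of Theorem 2(iii)

For a query $(u,t,i)$, write $\lambda=\lambda_i(u)$ and $u'=\sigma_{\lambda,f(\lambda)}u$. Define a comparison oracle that returns $(u',\tau(u',0))$ if $t=\tau(u,0)$, and zero otherwise. A run with this oracle is independent of $\omega$ and $\tau(\cdot,1)$.

The true oracle differs from it only if $\omega(\lambda)=1$ or $t=\tau(u,1)$. For each fixed query, this has probability at most $\delta+1/M$. Replacing the queries one at a time changes the final state by at most $2n\sqrt{\delta+1/M}$ in root mean square. The comparison run succeeds with probability $1/M$. The triangle inequality gives the quantum bound, and a union bound gives the classical one. ∎

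### C.3 Absorbing the Switches into the Tags

Fix the points $o_1,\dots,o_r$, called *roots*, and discard repetitions. Fix $\omega$ as a classical parameter, and defer all measurements.

**Purification.** Give each point $u$ a register $\mathbb C^{[M]\times[M]}$ holding its two tags. Give each line a register $\mathbb C^{\mathbb F_p\cup\{\bot\}}$ holding its mirror. Initialize every register in the uniform superposition $|+\rangle$ over its values other than $\bot$. Copy the layer-0 tags of the roots into the algorithm's workspace.

Let $\mathsf O_\omega$ answer a query by reading these registers in the standard basis. It acts as the identity if the queried line holds $\bot$. This reproduces the original experiment exactly.

**Compression.** On the register of a line $\lambda$, let

$$\mathsf C_\lambda=I-|w\rangle\langle w|,\qquad|w\rangle=|+\rangle-|\bot\rangle.$$

This unitary exchanges $|+\rangle$ and $|\bot\rangle$. Conjugate the experiment by $\bigotimes_\lambda\mathsf C_\lambda$, which does not affect measurements of the workspace or tags. Every line now starts at $\bot$. A query becomes $\mathsf C\mathsf O_\omega\mathsf C$, where $\mathsf C$ applies $\mathsf C_{\lambda_i(u)}$ controlled on the query $(u,t,i)$.

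Let $D$ denote the standard-basis contents of the line registers. A line is *recorded* if $D(\lambda)\ne\bot$. Decompose each tag register into $|+\rangle$ and its orthogonal complement, and let $S$ be the set of points in the complement.

For fixed standard-basis values of the query and line registers, $\mathsf O_\omega$ touches at most two tag registers. After $j$ queries, the state is therefore supported on at most $j$ recorded lines and on $|S|\le r+2j$.

**The relabeling operator.** Let $G_D$ be the graph on $\mathbb F_p^2$ with edges $\{u,\sigma_{\lambda,D(\lambda)}u\}$ for all recorded $\lambda$ and $u\in\lambda$. Call $D$ *tame* if the component of each root is a tree containing no other root. Loops count as cycles.

For tame $D$, let $F(D)$ be the union of these trees. For $u\in F(D)$, let $g_D(u)$ be the parity of the number of switched edges on the path from its root.

Let $\mathsf X_u$ exchange the two tags at $u$. It fixes $|+\rangle$ and so preserves $S$. Define $\mathsf J_\omega$ to be block diagonal in $D$. Its block is zero if $D$ is not tame, and otherwise is

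$$\bigotimes_{u\in F(D)}\mathsf X_u^{g_D(u)}\ \otimes\bigotimes_{u\notin F(D)}|+\rangle\langle+|_u.$$

This contraction fixes the initial state and commutes with every operation on the workspace.

**Lemma 4 (Switches are relabelings).** $\|\mathsf O_\omega\mathsf J_\omega-\mathsf J_\omega\mathsf O_0\|\le4\sqrt{2/M}$.

*Proof.* All three operators are block diagonal in $D$ and $(u,t,i)$. Put $\lambda=\lambda_i(u)$. The difference vanishes if $D$ is not tame or $D(\lambda)=\bot$. Otherwise let $u'=\sigma_{\lambda,D(\lambda)}u$.

Suppose $u\in F(D)$. Then $u'\in F(D)$ and $g_D(u')=g_D(u)\oplus\omega(\lambda)$. The query commutes with the projections outside $F(D)$. The exchanges replace $\tau$ by $\tau'(x,b)=\tau(x,b\oplus g_D(x))$.

If $t=\tau(u,b)$ for exactly one $b$, then $\mathsf O_0$ on $\tau$ returns the tag $\tau(u',b)$. The oracle $\mathsf O_\omega$ on $\tau'$ returns

$$\tau'\big(u',b\oplus g_D(u)\oplus\omega(\lambda)\big)=\tau(u',b).$$

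Otherwise both return zero. The difference therefore vanishes on this block.

Suppose $u\notin F(D)$. Then $\mathsf J_\omega$ contains the factor $|+\rangle\langle+|_u$. Let $\mathsf Q$ project onto the tag pairs at $u$ that contain $t$. Each oracle satisfies $\mathsf O-I=\mathsf Q(\mathsf O-I)\mathsf Q$, and $\|\mathsf Q|+\rangle\|\le\sqrt{2/M}$. Hence both products are within $2\sqrt{2/M}$ of $\mathsf J_\omega$. ∎

**Lemma 5 (Recording respects the relabeling).** Consider the subspace where $|S|\le r+2n$ and at most $n$ lines other than the queried line are recorded. On this subspace,

$$\|[\mathsf C,\mathsf J_\omega]\|\le18(n+r)/\sqrt p.$$

*Proof.* Both operators preserve the query, the set $S$, and the entries of $D$ away from the queried line $\lambda$. Fix these data, and let $D_y$ have entry $y$ at $\lambda$. Then

$$\mathsf J_\omega=\sum_{y\in\mathbb F_p\cup\{\bot\}}|y\rangle\langle y|\otimes\mathsf J^y.$$

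Here $\mathsf J^y=\bigotimes_{u\in S}\mathsf X_u^{g_{D_y}(u)}$ if $D_y$ is tame and $S\subseteq F(D_y)$. Otherwise $\mathsf J^y=0$.

Call a point of $\lambda$ *special* if it is a root, belongs to $S$, or lies on another recorded line. Distinct lines meet at most once, so there are at most $3(n+r)$ special points. Call $y\in\mathbb F_p$ *exceptional* if it is the sum of the abscissas of two special points, possibly equal. There are at most $9(n+r)^2$ exceptional values.

For any other $y$, the mirror sends every special point to a nonspecial point. A nonspecial point is isolated in $G_{D_\bot}$ and receives only one new edge. The root components therefore gain only leaves, and these leaves are neither roots nor members of $S$. This changes neither tameness, nor the condition $S\subseteq F(D)$, nor the parities on $S$. So $\mathsf J^y=\mathsf J^\bot$.

Thus $\mathsf J_\omega=I\otimes\mathsf J^\bot+\mathsf N$, where $\|\mathsf N\|\le2$ and $\mathsf N$ is supported on exceptional values. The vector $|w\rangle$ has norm $\sqrt2$, and its exceptional part has norm at most $3(n+r)/\sqrt p$. Consequently

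$$\big\|[\,|w\rangle\langle w|,\mathsf N]\big\|\le12\sqrt2\,(n+r)/\sqrt p.\qquad∎$$

### C.4 Proof of Theorem 2(i) and (ii)

Let $\Psi_\omega$ be the final state with switch table $\omega$. For one query,

$$\mathsf{CO}_\omega\mathsf{CJ}_\omega-\mathsf J_\omega\mathsf{CO}_0\mathsf C
=\mathsf{CO}_\omega[\mathsf C,\mathsf J_\omega]+\mathsf C(\mathsf O_\omega\mathsf J_\omega-\mathsf J_\omega\mathsf O_0)\mathsf C+[\mathsf C,\mathsf J_\omega]\mathsf O_0\mathsf C.$$

Move $\mathsf J_\omega$ through the circuit, starting at the initial state. Each error term acts on a state of the run with $\omega=0$, which obeys the size bounds in Lemma 5. Lemmas 4 and 5 give, for every $\omega$,

$$\|\Psi_\omega-\mathsf J_\omega\Psi_0\|\le\xi:=Cn(n+r)/\sqrt p.\tag{4}$$

**Part (i).** The operators $\mathsf J_\omega$ and $\mathsf J_0$ agree on every $D$ that records no switched line. The state $\Psi_0$ does not depend on $\omega$ and records at most $n$ lines. Hence

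$$\mathbb E_\omega\|(\mathsf J_\omega-\mathsf J_0)\Psi_0\|^2\le4n\delta.$$

Using (4) for both $\omega$ and $0$,

$$\big(\mathbb E_\omega\|\Psi_\omega-\Psi_0\|^2\big)^{1/2}\le2\sqrt{n\delta}+2\xi.$$

Let $\mathsf Q_b$ project onto the event that the output satisfies $t=\tau(u,b)$. Part (iii) with $\delta=0$ gives $\|\mathsf Q_1\Psi_0\|\le(2n+1)/\sqrt M$. Since $s=\mathbb E_\omega\|\mathsf Q_1\Psi_\omega\|^2$, the triangle inequality proves (i).

**Part (ii).** Let $\mathsf R$ project the output onto $|\Xi\rangle$, controlled on the tags. It commutes with $D$ and satisfies $\mathsf R=\mathsf{RQ}_0$. By (4), it suffices to bound $\|\mathsf{RJ}_\omega\Psi_0\|$.

In $F(D)$, the parent endpoint of each edge is a root or lies on another recorded line. Each recorded line therefore contributes at most $n+r$ edges, so $|F(D)|\le r+n(n+r)\le(n+r)^2$.

Split $\mathsf J_\omega\Psi_0$ according to whether the output point $u$ lies in $F(D)$. On the first part, $\mathsf R$ has norm at most $(n+r)/p$, because $|\Xi\rangle$ is spread uniformly over $p^2$ points. On the second part, the tag register of $u$ is $|+\rangle$, so $\mathsf Q_0$ has norm $M^{-1/2}$. Thus

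$$\|\mathsf R\Psi_\omega\|\le\xi+(n+r)/p+M^{-1/2}.$$

Squaring proves (ii). ∎

## D Proofs for Smooth Potentials

### D.1 Proof of Proposition 1

**Construction.** Since $|\mathcal S|=p^5$, Hoeffding's inequality for random sign vectors provides unit vectors $(e_a)_{a\in\mathcal S}$ with $|\langle e_a,e_b\rangle|\le1/200$ for $a\ne b$, once $C_0$ is large. Fix them, and identify vertices with their names. Put $c_a=d\,e_a$ and $\ell=4d$.

Let $\bar\rho$ be the weighted sum of the following Gaussian densities:

- *Wells:* $\mathcal N(c_v,I)$ with weight $k\ell$, for each vertex $v$.
- *Edge chains:* $\mathcal N(c_v+\frac j\ell(c_{v^i}-c_v),I)$ with weight one, for each $(v,i)$ and $1\le j\le\ell$.
- *Funnel:* $\mathcal N(c_o,d^{2j/\ell}I)$ with weight one, for $1\le j\le\ell$.

The total weight is $W=4p^2k\ell+\ell\le e^d$.

Fix a smooth radial cutoff $0\le\zeta\le1$, with first two derivatives bounded by $C$, equal to one on $\|x\|\le d/20$ and zero on $\|x\|\ge d/10$. Obtain $\rho$ from $\bar\rho$ by multiplying each well and edge component centered at $z$ by $\zeta(x-z)$. Leave the funnel unchanged. Set $V=-\log\rho$, and write $\bar\pi=\bar\rho/W$.

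**Effect of the cutoff.** If $R=\|x-z\|\ge d/20$, then $\|x-c_o\|\le41R$. At such $x$, the ratio of $\mathcal N(z,I)$ to the widest funnel component is at most

$$d^d\exp\Big(-\frac{R^2}2+\frac{41^2R^2}{2d^2}\Big)\le d^de^{-d^2/1600}\le\frac1W$$

for large $d$. So the removed density is at most that funnel component, and

$$\bar\rho/2\le\rho\le\bar\rho.\tag{5}$$

**Smoothness.** On $\|x\|\le2d$, the gradient and Hessian of each summand are at most $Cd$ and $Cd^2$ times its untruncated density. By (5), $\|\nabla^2V\|\le Cd^2$ there.

On $\|x\|>2d$, only the funnel contributes. Let $a_j=d^{-2j/\ell}$ and $t_j=(a_j-a_\ell)\|x-c_o\|^2/2$. Give $j$ probability proportional to $(a_j/a_\ell)^{d/2}e^{-t_j}$. Then

$$\nabla^2V=(\mathbb Ea_j)I-\operatorname{Var}(a_j)(x-c_o)(x-c_o)^{\mathsf T}.$$

Because $0\le a_j-a_\ell\le1$, Jensen's inequality gives

$$\operatorname{Var}(a_j)\|x-c_o\|^2\le2\mathbb Et_j\le2\log\mathbb Ee^{t_j}\le2\log(\ell d^d).$$

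The Hessian bound therefore holds everywhere.

**Poincaré inequality.** Regard each edge chain and the funnel as a sequence indexed by $0\le j\le\ell$, whose zeroth component is its starting well. By Pinsker's inequality, consecutive components are within total variation $1/2$.

Fix a smooth $h$. Write $\bar h_j$ and $\sigma_j^2$ for its mean and variance under the $j$th component of a chain. Integrating over the overlap of consecutive components gives $(\bar h_j-\bar h_{j-1})^2\le4(\sigma_j^2+\sigma_{j-1}^2)$.

Let $A$ be the weighted average of the variances of $h$ over all components. The Gaussian Poincaré inequality gives $A\le d^2\mathbb E_{\bar\pi}\|\nabla h\|^2$. Each well starts at most $k+1\le k\ell$ chains, so Cauchy–Schwarz along the chains yields

$$\sum_{\text{chains}}\max_j(\bar h_j-\bar h_0)^2\le8\ell WA.\tag{6}$$

Let $H(v)$ be the mean of $h$ under the well of $v$. The chain $(v,i)$ ends at a copy of the well of $v^i$, so (6) gives $\mathcal E(H)\le C\ell^2A$. By regularity, $\operatorname{Var}H\le C\ell^2A/\delta$.

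A well and the chains starting there have total weight at most $3k\ell$. Using (6) again,

$$\operatorname{Var}_{\bar\pi}h\le A+16\ell^2A+3\operatorname{Var}H\le\frac{Cd^4}\delta\,\mathbb E_{\bar\pi}\|\nabla h\|^2.$$

**Log-Sobolev inequality.** Every normalized mixture weight is at least $1/W$. The chain rule for entropy and the Gaussian log-Sobolev inequality give

$$\operatorname{Ent}_{\bar\pi}(h^2)\le2d^2\,\mathbb E_{\bar\pi}\|\nabla h\|^2+(\log W)\,\mathbb E_{\bar\pi}h^2.$$

Rothaus's lemma [27] states that $\operatorname{Ent}(h^2)\le\operatorname{Ent}((h-\mathbb Eh)^2)+2\operatorname{Var}h$. With $\log W\le d$ and the preceding Poincaré inequality, it gives LSI$(c\delta/d^5)$ for $\bar\pi$. By (5) and the Holley–Stroock perturbation lemma [27], passing to $\pi$ loses a factor of at most two. This proves (a).

**Local evaluation.** Suppose $x$ is within $d/10$ of a point of the segment $[c_a,c_b]$. Then

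$$\max\{\langle x,e_a\rangle,\langle x,e_b\rangle\}>d/4,\qquad\langle x,e_{a'}\rangle<d/4\quad(a'\notin\{a,b\}).\tag{7}$$

For $\|x\|\le2d$, let $N$ be the number of strings $a\in\mathcal S$ with $\langle x,e_a\rangle\ge d/4$. Summing over them gives $Nd/4\le2d\sqrt{N+N^2/200}$, so $N<100$.

Query all $k$ neighbors of these strings. By (7), and because each neighbor map is an involution, this identifies every truncated component whose support contains $x$. For $\|x\|>2d$ there are no such components. The funnel is known from the name of $o$. This proves (b).

**Decoding and the warm start.** Decode $x$ as a maximizer of $a\mapsto\langle x,e_a\rangle$. By (7), a point in the support of a well or edge component decodes to one of its endpoints.

Components with all endpoints in layer 1 have total weight at least $2(1-2\delta)p^2k\ell$. All truncated Gaussians have the same mass, which tends to one as $d\to\infty$. This proves (c).

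Finally, let $\phi_a$ be the normalized truncated Gaussian centered at $c_a$. These densities have disjoint supports. The layer-0 wells carry at least one fifth of the mass of $\rho$, which proves (d). ∎

### D.2 Proof of Theorem 3

Choose a prime $p\in[\kappa^{50},2\kappa^{50}]$. Put $d_0=\lceil C_0\log p\rceil$ and $\delta=C_1d_0^7/\kappa$, with $C_1$ large. For large $\kappa$, Lemma 2 applies. By Proposition 1(a), the embedded targets in dimension $d_0$ have smoothness-to-LSI ratio at most $\kappa$. Append standard Gaussian coordinates to $\pi$ and $\nu$ to reach dimension $d$, and rescale space to obtain the prescribed $\beta$.

Suppose the sampler has cost $N\le\kappa$. By Proposition 1(b), we can simulate a cost-$t$ operation by computing the necessary graph answers into ancillas, applying the selected unitary, and uncomputing. The simulation uses $n\le200kN$ graph queries. Define it arbitrarily on inconsistent answers.

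Decode the output by Proposition 1(c). The resulting graph algorithm has

$$s\ge0.99\,(0.45-0.25)>0.19.$$

For (i), Proposition 1(d) generates each sample of $\nu$ from the name of an independent uniform layer-0 vertex. Including $o$, we need $r\le\kappa^{10}+1$ names. The error term in Theorem 2(i) tends to zero, so $n\ge c/\delta$. Hence $N\ge c\kappa/\log^8\kappa$.

For (ii) and (iii), the density of $\nu$ and the name of $o$ are determined by $\tau(\cdot,0)$. Theorem 2(iii) gives $n\ge c/\sqrt\delta$ for quantum algorithms and $n\ge c/\delta$ for classical ones. Dividing by $200k$ proves both bounds. ∎

### D.3 Proof of Theorem 4

Take $\delta=1/100$ and a prime $p\in[e^{d/C_0}/2,e^{d/C_0}]$. The embedded targets have $\kappa\le Cd^7$. Suppose the algorithm attains fidelity at least $F_0=e^{-cd}$ on all of them.

Follow it by the measurement of Theorem 1 with accuracy $\sqrt{F_0}/10$, which costs $\operatorname{poly}(d)$ further queries. Since $\nu\le5\pi$, we have $\langle\sqrt\nu|\sqrt\pi\rangle\ge1/\sqrt5$. The accepting branch alone then contributes at least

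$$F_0\big(1/\sqrt5-1/10\big)^2\ge F_0/9$$

to the fidelity of the resulting state with $|\sqrt\nu\rangle$.

By Proposition 1(d), the fixed isometry $|a\rangle\mapsto|\sqrt{\phi_a}\rangle$ sends $|\Xi\rangle$ to $|\sqrt\nu\rangle$. Invert it on its range, and simulate the queries and samples as in App. D.2. This gives a graph algorithm with

$$n+r\le\operatorname{poly}(d)\,e^{cd},\qquad\mathbb E\langle\Xi|\varrho|\Xi\rangle\ge F_0/10.$$

Theorem 2(ii) now implies $p\le\operatorname{poly}(d)\,e^{5cd}$. For $c=1/(10C_0)$ and large $d$, this contradicts the choice of $p$. ∎
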